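# Taille effective d'un échantillon totalement positif et estimation du quantile conditionnel

Claude

*Autonomous unpublished manuscript*

# The effective size of a totally positive sample, with an application to conditional quantiles

**RÉSUMÉ.** Nous déterminons l'ordre du nombre d'observations presque indépendantes que l'on peut extraire d'un échantillon totalement positif de vecteurs de même loi, écrêtés à un pavé dont chaque sommet porte une masse positive.

**ABSTRACT.** Let $N$ identically distributed random vectors be jointly totally positive (MTP$_2$), and clip them to a box so that every vertex carries positive mass. Let their covariances be bounded by a nonincreasing function $\rho$ of the lag, and put $\chi_N=1+\rho(1)+\dots+\rho(N-1)$. We prove that, for $M\le cN/\chi_N$, thinning and shuffling give $M$ observations within relative entropy $CM\chi_N/N$ of an iid sample. The order $N/\chi_N$ is optimal in general, and the statement fails under association alone. Under the usual smoothness conditions, it follows that the kernel conditional quantile estimator keeps its iid uniform rate, in probability, for totally positive data with summable covariances.

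**MOTS-CLÉS.** Association, positivité totale, quantile conditionnel, taille effective.

**KEYWORDS.** Association, conditional quantile, effective sample size, total positivity.

## Introduction

Reference curves and prediction intervals are often computed from positively dependent observations by methods designed for independent ones. [ADJOUDJ and TATACHAK] justify this for the double kernel estimator of a conditional quantile. They obtain the iid uniform rate for associated data with exponentially decreasing covariances and bounded pair densities. Density estimators were treated by [MASRY 2002] and [DOUGE 2007].

Each such result concerns one estimator. Behind them lies a general question: how many independent observations is a positively dependent sample worth?

For the sample mean, the classical answer is $N$ divided by the sum of the correlations. Summability of the covariances is also the condition in the central limit theorem of [NEWMAN 1980]. We prove that, under total positivity, the same answer holds up to constants for **all statistical procedures at once**, provided that the observations are first clipped to a box inside their range. No Markov property, mixing condition or smoothness is assumed, and long memory is allowed.

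Recall that a nonnegative function $\pi$ on a product of ordered sets is *log-supermodular* if
$$\pi(x)\pi(y)\le\pi(x\vee y)\pi(x\wedge y),$$
where $\vee$ and $\wedge$ act coordinatewise. A finite family of real random variables is *totally positive* if its mass function is log-supermodular whenever each variable is replaced by a nondecreasing, finitely valued function of itself. A log-supermodular density is sufficient [KARLIN and RINOTT 1980]. This condition is the standard criterion for association [FORTUIN et al. 1971]. It is strictly stronger, and we show that association cannot replace it.

The procedure consists in thinning the sample and then forgetting the time labels. The second step is essential. A Gaussian autoregression thinned at a fixed lag, but kept in order, has a relative entropy from the iid law that grows linearly with its length.

The closest result known to us is that of [DE BERNARDINI et al. 2018]. It compares in total variation the unordered values of an iid sample and of a Markov chain whose transition density is regular and close to the invariant one. [HAN and NILES-WEED 2024] study shuffled independent observations with different laws. [NEUMANN 1998] couples kernel density estimators for mixing data with their iid versions. Total positivity has been used as a shape constraint on the law of independent observations by [HÜTTER et al. 2020] and [MÖSCHING and DÜMBGEN 2020], whereas here it governs the dependence between observations.

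Section 1 fixes the notation. Section 2 contains the assumptions and results, Section 3 gives examples, and the proofs occupy Section 4.

## 1. Notation and estimates

Let $V_1,\dots,V_N$ be random vectors in $\mathbb R^D$. Fix a box $\prod_k[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k$. The *clipped observations* $Z_i\in[0,1]^D$ and their covariance coefficients are
$$Z_i^k=\min\Big\{1,\max\Big\{0,\frac{V_i^k-\alpha_k}{\beta_k-\alpha_k}\Big\}\Big\},\qquad \eta_{ij}=\sum_{k,l=1}^D\operatorname{cov}(Z_i^k,Z_j^l).$$
Clipping loses nothing inside the box. For associated, square integrable variables, $\eta_{ij}$ is at most a constant times the corresponding coefficient of the unclipped data.

We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. Suppose that the $Z_i$ have a common law $P$. Given a set $S$ of indices, draw $I_1,\dots,I_M$ from $S$ uniformly without replacement, independently of the data, and put
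$$\mathcal K(S,M)=\mathrm{KL}\big(\mathcal L(Z_{I_1},\dots,Z_{I_M})\,\big\|\,P^{\otimes M}\big).$$
The indices drawn are not part of the output.

For observations $(\mathbf X_i,Y_i)\in\mathbb R^d\times\mathbb R$, let $v$ be the density of $\mathbf X_i$, $F(y|\mathbf x)$ the conditional distribution function (df), and $q_p(\mathbf x)$ its $p$-th quantile. The estimators studied by [ADJOUDJ and TATACHAK] are
$$F_N(y|\mathbf x)=\frac{\sum_iK\big(\frac{\mathbf x-\mathbf X_i}{h_K}\big)H\big(\frac{y-Y_i}{h_H}\big)}{\sum_iK\big(\frac{\mathbf x-\mathbf X_i}{h_K}\big)},\qquad q_{p,N}(\mathbf x)=\inf\{y:F_N(y|\mathbf x)\ge p\},\tag{1}$$
with $0/0=0$.

## 2. Main results

Except in Corollary 2 and its proof, $c$, $C$ and $\varepsilon_0$ are positive constants depending only on $D$ and on the number $\delta$ below. The value of $C$ may vary.

### 2.1. *Assumptions*

**(A1)** The family $\{V_i^k:i\le N,\ k\le D\}$ is totally positive.

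**(A2)** The $Z_i$ have a common law $P$, and $P(\{e\})\ge\delta>0$ for every $e\in\{0,1\}^D$.

**(A3)** For $i\ne j$ we have $\eta_{ij}\le\rho(|i-j|)$, where $\rho$ is nonincreasing. We set $\chi_N=1+\sum_{k=1}^{N-1}\rho(k)$.

The last assumption serves only for the estimators (1). Let $\Omega_0\subset\mathbb R^d$ and $[a,b]$ be compact.

**(A4)**

(i) $K$ is a Hölder continuous, compactly supported density with mean zero. $H$ is the Lipschitz df of a compactly supported law with mean zero.

(ii) The $(\mathbf X_i,Y_i)$ have a fixed common law. The functions $v(\mathbf x)$ and $v(\mathbf x)F(y|\mathbf x)$ are $C^2$ near $\Omega_0\times[a,b]$, and $v>0$ on $\Omega_0$.

(iii) $h_K,h_H\to0$, $h_H\ge1/N$ and $Nh_K^d/(\chi_N\log N)\to\infty$.

#### 2.1.1. Comments on the assumptions

Assumption (A2) holds for some $\delta$ if the $V_i$ have a common density that is positive near the box. Neither stationarity nor the existence of pair densities is required.

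Some protection against the tails is needed. Let the observations be iid uniform on $[0,1]$ with probability $1-t$, and otherwise all equal to a single uniform variable on $[1,2]$. They are totally positive, with covariances $O(t)$. Yet two of them coincide with positive probability, so their relative entropy from the product law is infinite.

### 2.2. *Effective sample size*

**THEOREM 1–** *There are $\varepsilon_0\in(0,1]$ and $C$ with the following property. Assume (A1)–(A2), and let $S$ be a set of $n$ indices such that*
$$\varepsilon:=\max_{i\in S}\sum_{j\in S\setminus\{i\}}\eta_{ij}\le\varepsilon_0 .$$
*Then, for $1\le M\le n$,*
$$\mathcal K(S,M)\le C\varepsilon\sum_{r=0}^{M-1}\frac1{n-r}.$$
*In particular, $\mathcal K(S,\lceil n/2\rceil)\le C\varepsilon$, whatever the value of $n$.*

The bound involves one row of the covariance matrix. The sum over all pairs may be $n$ times larger.

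**THEOREM 2–**

*(a) Assume (A1)–(A3). Put $m=\lceil2\chi_N/\varepsilon_0\rceil$ and $c=\varepsilon_0/6$, and let $S$ be a residue class modulo $m$ in $\{1,\dots,N\}$. For $1\le M\le cN/\chi_N$,*
$$\mathcal K(S,M)\le C\,\frac{M\chi_N}{N}.\tag{2}$$

*(b) Let $\delta\le4^{-D}$, and let $\rho$ be any nonincreasing sequence in $[0,1]$. Suppose that a Markov kernel transforms every sample $(V_i)_{i\le N}$ satisfying (A1)–(A3) into an output whose law is within total variation $1/4$ of the corresponding $P^{\otimes M}$. Then $M\le CN/\chi_N$.*

For $\rho(k)=k^{-\theta}$, the effective size is therefore of order $N$ if $\theta>1$, $N/\log N$ if $\theta=1$, and $N^\theta$ if $0<\theta<1$.

**REMARK 1–** *Apply any estimator, test or confidence band to the $M$ clipped observations in (2). By Pinsker's inequality, the probability of every event differs from its iid value by at most $C\sqrt{M\chi_N/N}$. Every iid limit law and asymptotic coverage guarantee thus remains valid when $M=o(N/\chi_N)$. By (14) below, every iid rate in probability remains valid even when $M=\lfloor cN/\chi_N\rfloor$.*

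For an individual stationary sequence, the dividing line is Newman's condition.

**COROLLARY 1–** *Let $(V_i)_{i\ge1}$ be strictly stationary and satisfy (A1)–(A2) for every $N$. Put $\mathcal K_m=\sup_n\mathcal K(\{m,2m,\dots,nm\},\lceil n/2\rceil)$. The following are equivalent:*

*(i) $\sum_k\eta_{1,1+k}<\infty$;*

*(ii) $\mathcal K_m<\infty$ for some $m$;*

*(iii) $\mathcal K_m\to0$ as $m\to\infty$.*

Association alone gives nothing of this kind.

**PROPOSITION 1–** *Fix $N$, $\delta\le4^{-D}$ and $\tau_0,\tau>0$. Consider the stationary associated samples of size $N$ that have bounded pair densities and satisfy (A2) and (A3) with $\rho(k)=\tau_0e^{-\tau k}$. If $M\ge5$, no Markov kernel transforms each of them into an output within total variation $1/4$ of $P^{\otimes M}$.*

### 2.3. *Uniform consistency*

For averages, no observation has to be discarded. Let $P_N$ be the empirical measure of $Z_1,\dots,Z_N$, and $P_M^*$ that of $M$ iid observations with law $P$.

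**THEOREM 3–** *Assume (A1)–(A3), and let $1\le M\le cN/\chi_N$. For every countable class $\mathcal F$ of measurable functions from $[0,1]^D$ to $[-1,1]$,*
$$\mathbb E\sup_{f\in\mathcal F}|P_Nf-Pf|\le C\Big(\mathbb E\sup_{f\in\mathcal F}|P_M^*f-Pf|+\frac1M\Big).$$

**COROLLARY 2–** *Assume (A4). Suppose that, for some continuous $g$, the vectors $V_i=(\mathbf X_i,Y_i-g(\mathbf X_i))$ satisfy (A1)–(A3) for a fixed box and a fixed $\delta$. Suppose also that the interior of this box contains $\{(\mathbf x,y-g(\mathbf x)):\mathbf x\in\Omega_0,\ a\le y\le b\}$. Then*
$$\sup_{\mathbf x\in\Omega_0}\sup_{a\le y\le b}|F_N(y|\mathbf x)-F(y|\mathbf x)|=O_{\mathbb P}\bigg(\sqrt{\frac{\chi_N\log N}{Nh_K^d}}+h_K^2+h_H^2\bigg).$$
*If moreover $\partial_yF>0$ on $\Omega_0\times[a,b]$ and $F(a|\mathbf x)<p<F(b|\mathbf x)$ on $\Omega_0$, the same rate holds for $\sup_{\Omega_0}|q_{p,N}-q_p|$.*

**REMARK 2–** *For summable $\rho$ this is the rate of [ADJOUDJ and TATACHAK], without exponential decay or bounded pair densities. Their theorem is not contained in ours, since it covers associated data and holds almost surely. Theorem 2(b) concerns all problems simultaneously, and we do not claim that the factor $\chi_N$ is optimal in Corollary 2.*

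## 3. Some totally positive models

Total positivity is preserved by deleting or repeating variables and by joining independent families. This gives the following instances of (A1).

1. *Autoregression.* Let $Y_i=\vartheta Y_{i-1}+e_i$ with $0\le\vartheta<1$ and iid log-concave innovations. The transition density is log-supermodular, so $V_i=(Y_{i-d},\dots,Y_i)$ satisfies (A1). Consecutive vectors have no joint density.

2. *Long memory.* A Gaussian vector is totally positive when its inverse covariance matrix has nonpositive off-diagonal entries. This holds if the covariance is the Green function of a transient symmetric random walk. For $0<\gamma<1/2$, the step distribution with characteristic function $1-(1-\cos\lambda)^\gamma$ gives the FARIMA$(0,\gamma,0)$ process, for which one may take $\chi_N\asymp N^{2\gamma}$.

3. *Regression.* Let $Y_i=g(\mathbf X_i)+e_i$, where $(\mathbf X_i)$ and $(e_i)$ are independent totally positive sequences. Then $V_i=(\mathbf X_i,e_i)$ satisfies (A1). The link $g$ in Corollary 2 need not be monotone.

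## 4. Auxiliary results and proofs

A *grid* is a finite product of finite ordered sets. We use the four functions theorem of [AHLSWEDE and DAYKIN 1978]: for nonnegative functions on a grid,
$$f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)\ \text{ for all }x,y\quad\Longrightarrow\quad\sum f_1\sum f_2\le\sum f_3\sum f_4 .$$
We also use the following standard facts [KARLIN and RINOTT 1980]. Log-supermodularity is preserved by products, restriction to a sublattice, marginalization, merging of adjacent values of a coordinate, and simultaneous reversal of all coordinates. A log-supermodular mass function is associated.

Denote the least and greatest points of a grid by $\mathbf0$ and $\mathbf1$. For a function $\pi$ on a product of two grids, put
$$\Delta(\pi)=\pi(\mathbf1,\mathbf1)\pi(\mathbf0,\mathbf0)-\pi(\mathbf1,\mathbf0)\pi(\mathbf0,\mathbf1).$$
If $R$ is a product of two order intervals, $\Delta_R(\pi)$ denotes this minor for the restriction of $\pi$ to $R$. It is nonnegative when $\pi$ is log-supermodular.

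**LEMMA 1–** *Let $\pi$ be a log-supermodular mass function on a product of two grids, with marginals $\pi_1,\pi_2$.*

*(a) If $R=[x\wedge x',x\vee x']\times[y\wedge y',y\vee y']$, then*
$$|\pi(x,y)\pi(x',y')-\pi(x,y')\pi(x',y)|\le\Delta_R(\pi).$$

*(b) If $\pi(\mathbf1,\mathbf0)\pi(\mathbf0,\mathbf1)>0$ and $r=\dfrac{\pi(\mathbf1,\mathbf0)\pi(\mathbf0,\mathbf1)}{\pi(\mathbf1,\mathbf1)\pi(\mathbf0,\mathbf0)}$, then for all $x,x',y,y'$,*
$$r\,\pi(x,y)\pi(x',y')\le\pi(x,y')\pi(x',y).\tag{3}$$
*Consequently $r\,\pi_1\otimes\pi_2\le\pi\le r^{-1}\pi_1\otimes\pi_2$.*

### 4.1. *Proof of Lemma 1*

Four applications of log-supermodularity give
$$\begin{aligned}\pi(x,y)\pi(\mathbf1,\mathbf0)\cdot\pi(x',y')\pi(\mathbf0,\mathbf1)&\le\pi(\mathbf1,y)\pi(x,\mathbf0)\cdot\pi(x',\mathbf1)\pi(\mathbf0,y')\\&\le\pi(x,y')\pi(\mathbf0,\mathbf0)\cdot\pi(x',y)\pi(\mathbf1,\mathbf1).\end{aligned}\tag{4}$$
This proves (3). Summing (3) over $(x',y')$ gives the upper bound on $\pi$, and summing it over $(x',y)$ gives the lower bound.

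For (a), call the two products $A$ and $B$. Both are at most $Q=\pi(\max R)\pi(\min R)$, so we may assume $Q>0$. Inequality (4), applied within $R$, reads $A(Q-\Delta_R)\le BQ$. Hence $A-B\le\Delta_RA/Q\le\Delta_R$. Exchanging $y$ and $y'$ completes the proof. $\square$

The next lemma says that conditioning cannot increase the minors much on average.

**LEMMA 2–** *Let $(U_1,U_2,W)$ have a log-supermodular mass function, each of the three being a vector. Let $\pi$ be the law of $(U_1,U_2)$ and $\pi_W$ its conditional law given $W$. If $\pi(R)>0$, then*
$$\mathbb E\,\Delta_R(\pi_W)\le\Delta_R(\pi)/\pi(R).$$

### 4.2. *Proof of Lemma 2*

First let $R$ be the whole grid. We can reveal $W$ by finitely many questions of the form "is $W^k>t$?", and every conditional law met on the way is log-supermodular. It therefore suffices to treat a nonconstant $W\in\{0,1\}$.

Let $\pi^0,\pi^1$ be the two conditional laws and $t=\mathbb P(W=1)$. As $\Delta$ is a quadratic form,
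$$\mathbb E\Delta(\pi_W)-\Delta(\pi)=t(1-t)\Delta(\pi^1-\pi^0).$$
Write $\pi^1-\pi^0=\lambda\pi$, with $\lambda=0$ off the support of $\pi$. On the support, $\lambda$ is nondecreasing because $\mathbb P(W=1|U_1,U_2)$ is. It has mean zero under $\pi$.

If $\pi(\mathbf1,\mathbf1)\pi(\mathbf0,\mathbf0)=0$, both terms of $\Delta(\lambda\pi)$ vanish. Otherwise, all values of $\lambda$ lie between $\lambda(\mathbf0,\mathbf0)\le0$ and $\lambda(\mathbf1,\mathbf1)\ge0$. Then $\lambda(\mathbf1,\mathbf0)\lambda(\mathbf0,\mathbf1)\ge\lambda(\mathbf1,\mathbf1)\lambda(\mathbf0,\mathbf0)$, and
$$\Delta(\lambda\pi)\le\lambda(\mathbf1,\mathbf1)\lambda(\mathbf0,\mathbf0)\Delta(\pi)\le0 .$$

For general $R$, apply this result conditionally on $(U_1,U_2)\in R$. Since $\pi_W(R)^2\le\pi_W(R)$,
$$\mathbb E\Delta_R(\pi_W)\le\mathbb E\big[\pi_W(R)\,\Delta_R(\pi_W(\cdot|R))\big]\le\pi(R)\,\Delta_R(\pi(\cdot|R))=\frac{\Delta_R(\pi)}{\pi(R)}.\qquad\square$$

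**LEMMA 3–**

*(a) Let $(U_1,U_2)$ have a log-supermodular mass function $\pi$ on the square of a grid in $[0,1]^D$ whose least and greatest points are $(0,\dots,0)$ and $(1,\dots,1)$. Then $\Delta(\pi)\le\sum_{k,l}\operatorname{cov}(U_1^k,U_2^l)$.*

*(b) Let $(B,W)$ have a log-supermodular mass function, with $B\in\{0,1\}$ nonconstant. Let $\nu_0,\nu_1$ be the conditional laws of $W$ given $B$, and $\nu_0^k,\nu_1^k$ their one-dimensional marginals. Then*
$$\|\nu_1-\nu_0\|_1\le2\sum_k\|\nu_1^k-\nu_0^k\|_1 .$$

### 4.3. *Proof of Lemma 3*

We use the method of duplicate variables, as in [LEBOWITZ 1974] and the cluster swapping of [SHEFFIELD 2005].

Let $U$ have a log-supermodular mass function $\pi$, let $U'$ be an independent copy, and put $\mathcal G=\sigma(U\wedge U',U\vee U')$. Given $\mathcal G$, the nonzero signs $\xi^k=\operatorname{sgn}(U^k-U'^k)$ determine $U=u(\xi)$ and $U'=u(-\xi)$. Their conditional mass function is proportional to $\pi(u(\xi))\pi(u(-\xi))$, which is symmetric and log-supermodular. Thus the signs are conditionally centered and associated.

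(a) Take $U=(U_1,U_2)$ and put $S_t=\sum_k(U_t^k-U_t'^k)$ for $t=1,2$. The sum of covariances equals $\frac12\mathbb ES_1S_2$, and $\mathbb E[S_1S_2|\mathcal G]\ge0$.

Let $A=\{U\wedge U'=(\mathbf0,\mathbf0),\ U\vee U'=(\mathbf1,\mathbf1)\}$. On $A$, $S_t$ is the sum of the signs of $U_t$. Let $f_t$ be $1$ if these signs are all positive, $-1$ if they are all negative, and $0$ otherwise. Both $f_t$ and $S_t-f_t$ are centered nondecreasing functions of the signs. Therefore
$$\mathbb ES_1S_2\ge\mathbb E[S_1S_2;A]\ge\mathbb E[f_1f_2;A]=2\Delta(\pi).$$

(b) Take $U=(B,W)$. Put $\zeta=B-B'$, and now let $\xi^k$ denote the signs of $W-W'$. For an indicator function $f$, the functions $\frac12\sum_k\xi^k\pm f(W)$ are nondecreasing in the signs, given $\mathcal G$. Hence
$$|\mathbb E\,\zeta f(W)|\le\tfrac12\sum_k\mathbb E\,\zeta\xi^k .$$
With $t=\mathbb P(B=0)\mathbb P(B=1)$, the left side is $t|\nu_1f-\nu_0f|$. Moreover,
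$$\mathbb E\,\zeta\xi^k=2t\sum_{x,y}\operatorname{sgn}(x-y)\big(\nu_1^k(x)-\nu_0^k(x)\big)\nu_0^k(y)\le2t\|\nu_1^k-\nu_0^k\|_1 .$$
Taking the supremum over $f$ gives (b). $\square$

For the next two lemmas, assume (A1)–(A2), let $S$ and $\varepsilon$ be as in Theorem 1, and suppose that the $Z_i$ take their values in a grid. Remove the coordinate values of probability zero. We suppose $\varepsilon$ smaller than a constant depending only on $D$ and $\delta$, and in particular $\varepsilon\le\delta^4/2$. No constant below depends on the grid.

Let $P_k$ be the marginals of $P$, and put $\Pi=\bigotimes_kP_k$. Apply Lemma 1(b) to $Z_i^k$ and $(Z_i^{k+1},\dots,Z_i^D)$ for each $k<D$. By (A2) we have $r\ge\delta^2$ each time, so
$$\delta^{2D}\,\Pi\le P\le\delta^{-2D}\,\Pi.\tag{5}$$

For distinct $i,j\in S$, let $P_{ij}$ be the law of $(Z_i,Z_j)$ and $r_{ij}$ its ratio $r$. By association, $P_{ij}(\mathbf1,\mathbf1)$ and $P_{ij}(\mathbf0,\mathbf0)$ are at least $\delta^2$. Lemmas 3(a) and 1(b) then give
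$$1-r_{ij}\le\frac{\eta_{ij}}{\delta^4}\le\frac12,\qquad\Big|\frac{P_{ij}(z,z')}{P(z)P(z')}-1\Big|\le C\eta_{ij}.\tag{6}$$
In particular, $P_{ij}$ lies between two positive constant multiples of $\Pi\otimes\Pi$.

Fix $J\subset S$ and put $W=(Z_j)_{j\in J}$. For $i\in S\setminus J$, define the random density
$$\ell_i(z)=\mathbb P(Z_i=z\,|\,W)/P(z).$$
It satisfies $\mathbb E\ell_i(z)=1$ and $\sum_zP(z)\ell_i(z)=1$.

**LEMMA 4–** *For distinct $i,j\in S\setminus J$ and all $z$, we have $|\mathbb E\,\ell_i(z)\ell_j(z)-1|\le C\eta_{ij}$.*

### 4.4. *Proof of Lemma 4*

Put $U_1=\operatorname{sgn}(Z_i-z)$ and $U_2=\operatorname{sgn}(Z_j-z)$, coordinatewise, and let $o$ be the zero vector of $\{-1,0,1\}^D$. The vector $(U_1,U_2,W)$ is log-supermodular. In the notation of Lemma 2,
$$\pi_W(o,o)-P(z)^2\ell_i(z)\ell_j(z)=\sum_{x,y}\big[\pi_W(o,o)\pi_W(x,y)-\pi_W(o,y)\pi_W(x,o)\big].\tag{7}$$
There are at most $9^D$ terms. Fix one, and let $R=[x\wedge o,x\vee o]\times[y\wedge o,y\vee o]$. By Lemmas 1(a) and 2, its expected absolute value is at most $\Delta_R(\pi)/\pi(R)$.

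Inequality (3) for $P_{ij}$ is preserved when values are merged, so
$$\Delta_R(\pi)\le(1-r_{ij})\,\pi(\max R)\,\pi(\min R).$$
A product measure gives the same product of masses to the pair $\{\max R,\min R\}$ and to the pair $\{(o,o),(x,y)\}$. Since $\pi$ is comparable to a product measure,
$$\pi(\max R)\pi(\min R)\le C\pi(o,o)\pi(x,y)\le CP(z)^2\pi(R).$$
The expectation of (7) is thus at most $C\eta_{ij}P(z)^2$ in absolute value. As $\mathbb E\pi_W(o,o)=P_{ij}(z,z)$, the lemma follows from (6). $\square$

**LEMMA 5–** *For $i\in S\setminus J$, we have $\mathbb E\sum_zP(z)(\ell_i(z)-1)^2\le C\varepsilon$.*

### 4.5. *Proof of Lemma 5*

Write $\ell=\ell_i$ and $\ell^*=\max_z\ell(z)$. Let $\mu$ be the law of $W$ and $\mu_z$ its conditional law given $Z_i=z$, so that $\ell(z)=\mu_z(W)/\mu(W)$.

*Step 1: a bound along chains.* Put
$$\phi_j(z)=\log\frac{P_{ij}(z,\mathbf1)}{P_{ij}(z,\mathbf0)},\qquad\phi=\sum_{j\in J}\phi_j .$$
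These functions are nondecreasing, and (6) gives
$$\phi(\mathbf1)-\phi(\mathbf0)=\sum_{j\in J}\log(1/r_{ij})\le C\varepsilon .$$

Let $z\le z'$. The likelihood ratio of the laws of $Z_j$ given $Z_i=z'$ and given $Z_i=z$ is nondecreasing, and its logarithm has oscillation $\phi_j(z')-\phi_j(z)$. The $L^1$ distance of these two laws is therefore at most $2(\phi_j(z')-\phi_j(z))$. Lemma 3(b), applied conditionally on $Z_i\in\{z,z'\}$, yields
$$\mathbb E|\ell(z')-\ell(z)|=\|\mu_{z'}-\mu_z\|_1\le4D\big(\phi(z')-\phi(z)\big).$$

This bound telescopes. For any totally ordered subset $\Gamma$ of the grid, we get $\mathbb E\max_\Gamma|\ell-\ell(\mathbf1)|\le C\varepsilon$. Taking $\Gamma=\{z\}$ and averaging with weights $P(z)$ gives $\mathbb E|1-\ell(\mathbf1)|\le C\varepsilon$. Thus
$$\mathbb E\max_{z\in\Gamma}|\ell(z)-1|\le C\varepsilon .\tag{8}$$

*Step 2: $\ell^*$ is bounded with high probability.* Let $e_k(t)$ have $k$-th coordinate $t$ and all other coordinates $1$. Let $G$ be the event that $|\ell(e_k(t))-1|\le1/2$ for all $k$ and $t$. By (8), $\mathbb P(G^c)\le C\varepsilon$.

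The conditional law $\pi=\ell P$ is log-supermodular. Hence $\pi(z)\pi(e_k(0))\le\pi(e_k(z^k))\pi(\tilde z)$, where $\tilde z$ is $z$ with its $k$-th coordinate set to $0$. Iterating over $k$,
$$\pi(z)\prod_k\pi(e_k(0))\le\pi(\mathbf0)\prod_k\pi(e_k(z^k)).$$
On $G$ we have $\pi(e_k(0))\ge\delta/2$ and $\pi(e_k(t))\le\frac32P_k(t)$. With (5), this gives
$$\ell^*\le A:=(3/\delta^3)^D\quad\text{on }G.\tag{9}$$

*Step 3: $\ell^*$ is bounded in mean.* Let $\psi$ be the mass function of $(Z_i,W)$. For all $z,w,w'$,
$$\psi(z,w)\psi(\mathbf1,w')\le\psi(\mathbf1,w\vee w')\psi(z,w\wedge w'),$$
$$\psi(z,w\wedge w')\psi(\mathbf0,w')\le\psi(z,w')\psi(\mathbf0,w\wedge w').$$
Combining the two inequalities, we see that $s=\mu_z$ satisfies
$$s(w)\,\mu_{\mathbf1}(w')\mu_{\mathbf0}(w')\le s(w')\,\mu_{\mathbf1}(w\vee w')\mu_{\mathbf0}(w\wedge w').\tag{10}$$

The functions $s$ satisfying (10) are closed under nonnegative linear combinations and under maxima. So (10) also holds for $s=\max\{\mu,A^{-1}\max_z\mu_z\}$.

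Apply the four functions theorem to $s$, $\mu_{\mathbf1}\mu_{\mathbf0}/s$, $\mu_{\mathbf1}$ and $\mu_{\mathbf0}$, the second function being $0$ where $s=0$. With $L=s(W)/\mu(W)=\max\{1,\ell^*/A\}$, it gives the reverse inequality
$$\mathbb EL\cdot\mathbb E\Big[\frac{\ell(\mathbf1)\ell(\mathbf0)}{L}\Big]\le1.\tag{11}$$
By (9), $L=1$ on $G$. Hence
$$\frac{\ell(\mathbf1)\ell(\mathbf0)}L\ge1-|\ell(\mathbf1)-1|-|\ell(\mathbf0)-1|-\mathbb 1_{G^c}.$$
The second factor in (11) is therefore at least $1-C\varepsilon$. For small $\varepsilon$ we conclude that
$$\mathbb E(L-1)\le C\varepsilon.\tag{12}$$

*Step 4: conclusion.* Since $\ell^*\ge1$, we have $|\ell-1|\le\ell^*\le AL$. Also $\sum_zP(z)|\ell(z)-1|\le2$. Therefore
$$\sum_zP(z)(\ell(z)-1)^2\le A\sum_zP(z)|\ell(z)-1|+2A(L-1).$$
Taking expectations and using (8) and (12) proves the lemma. $\square$

### 4.6. *Proof of Theorem 1*

First suppose that the $Z_i$ take values in a grid. As for ordinary sampling without replacement [STAM 1978], we start from the chain rule:
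$$\mathcal K(S,M)=\sum_{r=0}^{M-1}\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_{I_{r+1}}\,|\,Z_{I_1},\dots,Z_{I_r})\,\big\|\,P\big).$$
By convexity, the $r$-th term can only increase if we also condition on $I_1,\dots,I_r$. Put $J=\{I_1,\dots,I_r\}$. The next index is uniform on $S\setminus J$, so the conditional density of $Z_{I_{r+1}}$ with respect to $P$ becomes
$$\bar\ell=\frac1{n-r}\sum_{i\in S\setminus J}\ell_i .$$
Relative entropy is at most the chi-square divergence. For each fixed $J$, Lemmas 4 and 5 give
$$\mathbb E\sum_zP(z)(\bar\ell(z)-1)^2\le\frac C{(n-r)^2}\sum_{i\in S\setminus J}\Big(\varepsilon+\sum_{j\in S\setminus\{i\}}\eta_{ij}\Big)\le\frac{C\varepsilon}{n-r}.\tag{13}$$
Summing over $r$ proves the theorem on a grid.

In general, leave the values $0$ and $1$ unchanged, and replace every other value by the midpoint of its dyadic interval of length $2^{-s}$. This preserves (A1)–(A2), and the covariances converge as $s\to\infty$. After halving $\varepsilon_0$, the grid result applies for all large $s$. Lower semicontinuity of relative entropy under weak convergence completes the proof. $\square$

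### 4.7. *Proof of Theorem 2*

(a) Since $m\le3\chi_N/\varepsilon_0$, we have $2M\le N/m$. The size $n$ of $S$ thus satisfies $n\ge\lfloor N/m\rfloor\ge2M$ and $n\ge N/(2m)$. As $\rho$ is nonincreasing,
$$\varepsilon\le2\sum_{k\ge1,\ km<N}\rho(km)\le\frac{2\chi_N}m\le\varepsilon_0 .$$
Theorem 1 gives $\mathcal K(S,M)\le CM/n\le CM\chi_N/N$.

(b) After an affine change, the box is $[-\frac12,\frac12]^D$. Choose $L$ with $N\le2^L<2N$. Let $(G_i)_{i\le2^L}$ be a Gaussian vector with standard normal marginals such that, for $i\ne j$,
$$\operatorname{cov}(G_i,G_j)=\rho(2^s),$$
where $2^s$ is the length of the smallest dyadic block containing $i$ and $j$.

This vector consists of the leaves of a Gaussian branching random walk on the binary tree. The root has variance $\rho(2^L)$, and the increments have variances $\rho(2^s)-\rho(2^{s+1})$ and, at the last level, $1-\rho(2)$. After the edges of zero variance are contracted, the density of the walk is a product of log-supermodular factors. So $(G_i)$ is totally positive.

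For $0\le t\le1/10$, let $V_i^1=G_i+t$, and let the other coordinates be independent standard normal variables. Each tail beyond $\pm\frac12$ has mass at least $1/4$, and $\eta_{ij}\le\rho(2^s)\le\rho(|i-j|)$. Thus (A1)–(A3) hold. Denote the law of $Z_i$ by $P^{(t)}$.

The constant vector is an eigenvector of the covariance matrix of $(G_i)$, with eigenvalue
$$\Lambda=1+\sum_{s=1}^L2^{s-1}\rho(2^s)\ge\chi_N/2 .$$
The relative entropy between the samples with parameters $t$ and $0$ is therefore at most $t^22^L/(2\Lambda)\le2t^2N/\chi_N$. Take $t=\frac1{10}\sqrt{\chi_N/N}$. By Pinsker's inequality, the two samples are within total variation $1/10$. The assumed kernel then forces
$$\mathrm{TV}\big((P^{(t)})^{\otimes M},(P^{(0)})^{\otimes M}\big)\le\tfrac35 .$$

On the other hand, the probabilities of $\{Z_i^1=1\}$ under the two laws differ by at least $t/3$. Hoeffding's inequality shows that the last distance is at least $1-2e^{-Mt^2/18}$. Hence $Mt^2\le18\log5$, which proves (b). $\square$

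### 4.8. *Proof of Corollary 1*

Under (i), the quantity $\varepsilon$ for the set $\{m,\dots,nm\}$ is at most $2\sum_{k\ge m}\eta_{1,1+k}$. Theorem 1 gives (iii), which implies (ii).

For the remaining implication, recall the entropy inequality
$$\mathbb E_QT\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^T,\qquad T\ge0.\tag{14}$$
Assume (ii). Put $\sigma_i=\sum_k(Z_i^k-\mathbb EZ_i^k)$, $M=\lceil n/2\rceil$ and $T=\sum_{r\le M}\sigma_{I_r}$. For iid observations, Hoeffding's inequality gives $\mathbb E\exp(T^2/(MD^2))\le3$. By Jensen's inequality and (14),
$$\frac{M^2}{n^2}\operatorname{var}\Big(\sum_{i\le n}\sigma_{im}\Big)\le\mathbb ET^2\le MD^2(\mathcal K_m+\log3).$$
Stationarity and Minkowski's inequality over the $m$ residue classes give $\operatorname{var}(\sum_{i\le nm}\sigma_i)=O(n)$. The covariances are nonnegative, so (i) follows. $\square$

### 4.9. *Proof of Proposition 1*

Take again the box $[-\frac12,\frac12]^D$, and let $L$ be a multiple of $4$. Cut $[-1,1)$ into the cells $[l/L,(l+1)/L)$. Let the $R_i$ be iid uniform on the union of the cells with $l$ even. Put
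$$V_i^1=R_i+B/L,$$
and let the other coordinates be independent and uniform on $[-1,1]$. Consider three samples: $B=0$, $B=1$, and $B$ an independent fair coin common to all $i$.

Each sample is stationary, with bounded pair densities, and satisfies (A2). It is associated, being a nondecreasing function of independent variables. Its coefficients satisfy $\eta_{ij}\le L^{-2}$ for $i\ne j$, so (A3) holds for large $L$.

Let $E$ be the event that all outputs whose first coordinate is unclipped come from cells of the same parity. For each of the first two samples, $P^{\otimes M}(E)=1$, so the kernel must give $E$ probability at least $3/4$. It then does so for the third sample, which is their mixture. But for the third sample, $P^{\otimes M}(E)\le2(3/4)^M<1/2$ when $M\ge5$. This is a contradiction. $\square$

### 4.10. *Proof of Theorem 3*

Write $\|\cdot\|$ for the supremum over $\mathcal F$. We use Talagrand's inequality [LEDOUX and TALAGRAND 1991, Theorem 6.21]. If $T$ is a sum of independent centered random vectors of norm at most $2$, then
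$$\mathbb E\exp\Big(\frac{\|T\|}{C(\mathbb E\|T\|+1)}\Big)\le2 .$$

Let $S$ be a residue class as in Theorem 2(a), and let $\widehat P$ be the empirical measure of $M$ draws from it. By (2), $\mathcal K(S,M)\le C$. Applying Talagrand's inequality to $M(P_M^*-P)$ and using (14), we obtain
$$\mathbb E\|\widehat P-P\|\le C\big(\mathbb E\|P_M^*-P\|+1/M\big).$$
The empirical measure of the whole class $S$ is the conditional expectation of $\widehat P$ given the data, so it obeys the same bound. Finally, $P_N$ is a convex combination of the empirical measures of the residue classes. $\square$

### 4.11. *Proof of Corollary 2*

Consider the functions
$$K\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big)\quad\text{and}\quad K\Big(\frac{\mathbf x-\mathbf X_i}{h_K}\Big)H\Big(\frac{y-Y_i}{h_H}\Big),\qquad(\mathbf x,y)\in\Omega_0\times[a,b].$$
For large $N$ they depend only on $Z_i$. Indeed, the factor $K$ vanishes unless $\mathbf X_i$ is unclipped, and in that case the factor $H$ is constant on each clipped tail of $Y_i-g(\mathbf X_i)$.

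These functions are bounded, have variances $O(h_K^d)$, and are continuous in $(\mathbf x,y)$. By (A4), they admit a $1/N$-net in the supremum norm whose size is polynomial in $N$.

Take $M=\lfloor cN/\chi_N\rfloor$. Bernstein's inequality and a union bound show that the expected supremum of the centered iid average is
$$O\Big(\sqrt{h_K^d\log N/M}+\log N/M\Big).$$
By Theorem 3, the same bound holds for the dependent sample.

Divide the numerator and denominator in (1) by $Nh_K^d$. Their uniform stochastic errors are then $O_{\mathbb P}\big(\sqrt{\chi_N\log N/(Nh_K^d)}\big)$. Taylor's formula shows that their expectations differ from $v(\mathbf x)F(y|\mathbf x)$ and $v(\mathbf x)$ by $O(h_K^2+h_H^2)$. Since $\min_{\Omega_0}v>0$, the first assertion follows.

For the second, let $e_N$ be the uniform error of $F_N$, and let $\gamma>0$ be the minimum of $\partial_yF$ on $\Omega_0\times[a,b]$. By compactness, $q_p$ stays at a positive distance from $a$ and $b$. When $e_N$ is small, $F_N(\cdot|\mathbf x)$ is below $p$ at $q_p(\mathbf x)-t$ and above $p$ at $q_p(\mathbf x)+t$, for all $\mathbf x\in\Omega_0$ and every $t$ slightly larger than $e_N/\gamma$. As $F_N(\cdot|\mathbf x)$ is nondecreasing, $\sup_{\Omega_0}|q_{p,N}-q_p|\le e_N/\gamma$. $\square$

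## Bibliographie

ADJOUDJ L., TATACHAK A., Some properties of a kernel conditional quantile estimator for associated data.

AHLSWEDE R., DAYKIN D.E., An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43 (1978): 183–185.

DE BERNARDINI D.F., GALLESCO C., POPOV S., On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* 128 (2018): 3221–3252.

DOUGE L., Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densité pour des variables aléatoires associées. *C. R. Acad. Sci. Paris, Ser. I* 344 (2007): 515–518.

FORTUIN C.M., KASTELEYN P.W., GINIBRE J., Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22 (1971): 89–103.

HAN Y., NILES-WEED J., Approximate independence of permutation mixtures. arXiv:2408.09341 (2024).

HÜTTER J.-C., MAO C., RIGOLLET P., ROBEVA E., Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727 (2020).

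KARLIN S., RINOTT Y., Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10 (1980): 467–498.

LEBOWITZ J.L., GHS and other inequalities. *Comm. Math. Phys.* 35 (1974): 87–92.

LEDOUX M., TALAGRAND M., *Probability in Banach Spaces.* Springer, 1991.

MASRY E., Multivariate probability density estimation for associated processes: strong consistency and rates. *Statist. Probab. Lett.* 58 (2002): 205–219.

MÖSCHING A., DÜMBGEN L., Estimation of a likelihood ratio ordered family of distributions. arXiv:2007.11521 (2020).

NEUMANN M.H., Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* 26 (1998): 2014–2048.

NEWMAN C.M., Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74 (1980): 119–128.

SHEFFIELD S., *Random Surfaces.* Astérisque 304, 2005.

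STAM A.J., Distance between sampling with and without replacement. *Statist. Neerlandica* 32 (1978): 81–91.
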